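# A Square-Root Barrier for Maximum Likelihood Estimation of Sparse Precision Matrices with Known Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Many estimators of a sparse precision matrix select a graph and then refit its entries. This paper studies the ideal version of this procedure, the Gaussian maximum likelihood estimator (MLE) on the true graph, for $n$ observations of $p$ variables with bounded degree and bounded eigenvalues. When $p=o(n^2)$, we show that its elementwise and spectral errors are of order at most $\sqrt{\log n/n}+\sqrt p/n$. The exponent $1/2$ of $p$ cannot be lowered uniformly over degree bounds. In particular, if $n\le p^{1/2-\varepsilon}$, the MLE on the true graph is inconsistent along a sequence of models with degree bounded in terms of $\varepsilon$ and eigenvalues within $\varepsilon$ of one. If $n\le p^{1-3\varepsilon}$, there are such models, with all edges polynomially larger than $n^{-1/2}$, whose graph is not selected by the SCAD, MCP or $l_0$ penalized likelihood for any tuning parameter. In contrast, a column-wise refit on the true graph, followed by a few gradient steps, has error of order $\sqrt{\log(p\vee n)/n}$ and is efficient in every entry as long as $\log p\le n^{1/3}$.

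**Keywords:** Precision matrix estimation, covariance selection, oracle estimator, CLIME estimator, nonconvex penalties, early stopping.

## 1 Introduction

Estimating a precision matrix is a basic task in multivariate statistics, and the number $p$ of variables is often far larger than the sample size $n$. Sparsity makes the task feasible. If each row has a bounded number of nonzero entries and the eigenvalues are bounded, then $n\gg\log p$ observations suffice. Most work concerns how to locate the nonzero entries, and estimating them afterwards is usually regarded as the easy part.

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma_0)$ vectors in $\mathbb R^p$ and let $\Omega_0=\Sigma_0^{-1}$. The sample covariance matrix and the likelihood loss are
$$
\Sigma_n=\frac1n\sum_{k=1}^nX_kX_k^T,\qquad \ell(\Theta)=\operatorname{tr}(\Sigma_n\Theta)-\log\det\Theta .
$$
For a graph $G$, Dempster's covariance selection estimator $\hat\Omega_G$ [4] minimizes $\ell$ over the positive definite matrices that vanish on the non-edges of $G$. When $G$ is the graph of $\Omega_0$, it is called the oracle estimator.

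This estimator is the benchmark for a large literature. Nonconvex penalties such as SCAD [5] and MCP [21] are designed to reproduce it [6, 9, 11], information criteria compare graphs through its likelihood [7], and two-stage methods use it on an estimated graph [2, 22]. The available error bounds for likelihood methods are of two kinds. Those derived through the Frobenius norm [9, 18, 22] need $n$ to exceed the total number of edges. Those with logarithmic dependence on $p$ [6, 11, 17] involve the $l_\infty$ operator norm of the inverse Fisher information on the graph, which is an additional parameter. The negative results in [8, 13] concern the effect of the $l_1$ penalty on graph selection in fixed dimension.

A different approach treats the columns separately. The CLIME estimator of Cai, Liu and Luo [2] attains the rate $\sqrt{\log p/n}$ with no condition on the Fisher information. They also propose a likelihood refit on the selected graph, and remark that the same bounds can be established for it [2, Section 5]. Lv and Zhang [12] replace the linear programs of CLIME by the greedy method GISS$^\rho$, which alternates selection with a least squares refit of one column and stops early. They prove the CLIME rate under a restriction that forces $n\gtrsim p^2\log p$. In both papers, working column by column is presented as a computational advantage. This leads to two questions. Does refitting itself impose a restriction on the dimension? And does it matter whether the columns are refitted separately or jointly?

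In this article we answer both questions for Gaussian models with bounded degree and bounded eigenvalues. The worst-case behavior of the oracle estimator has three regimes.

| Sample size | Oracle estimator |
|---|---|
| $n\gg p$ | efficient in every entry |
| $\sqrt p\ll n\le p^{1-3\varepsilon}$ | consistent, but its error can be of order $p^{1/2-\varepsilon}/n\gg n^{-1/2}$ |
| $n\le p^{1/2-\varepsilon}$ | can be inconsistent |

Here $\varepsilon>0$ is arbitrarily small, and the degree bound in the examples depends on $\varepsilon$. It follows that the likelihood refit can destroy the consistency of CLIME even when the graph has been selected correctly. Similar examples defeat graph selection by nonconvex penalties and information criteria when $n\le p^{1-3\varepsilon}$. An early-stopped likelihood iteration, started from a column-wise refit on the true graph, needs only $\log p\le n^{1/3}$.

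The cause is the $1/n$ bias of the MLE [3]. That many small biases can accumulate goes back to Neyman and Scott [15]; see [16, 19] for other likelihood problems in growing dimension. In the Neyman–Scott example one parameter is shared by all strata. Here each variable has boundedly many neighbors, and the main work is to show that a single entry can nevertheless collect the bias of the whole graph.

Section 2 fixes the notation. Section 3 describes the bias, the models that amplify it, and the early-stopped estimator. Section 4 states the theorems and Section 5 discusses their scope. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Notations and definitions

For a matrix $A$, let $|A|_\infty=\max_{ij}|A_{ij}|$ and $|A|_4=(\sum_{ij}A_{ij}^4)^{1/4}$. We write $\|A\|_2$, $\|A\|_F$ and $\|A\|_{L_1}$ for the spectral norm, the Frobenius norm and the largest absolute column sum, and $\langle A,A'\rangle=\operatorname{tr}(A^TA')$. A submatrix padded with zeros to full size is written in square brackets.

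For a graph $G$ on $\{1,\dots,p\}$, let $\mathcal S_G$ be the space of symmetric matrices supported on the diagonal and the edges. Let $\Pi$ be the orthogonal projection of symmetric matrices onto $\mathcal S_G$, which sets the other entries to zero. The *graph of* a symmetric matrix has an edge for each nonzero off-diagonal entry. We use the class
$$
\mathcal U(s,\kappa)=\{(G,\Omega):\ G\text{ has degree at most }s-1,\ \ \Omega\in\mathcal S_G,\ \ \kappa^{-1}I\preceq\Omega\preceq\kappa I\}.
$$
For such a graph and $A\in\mathcal S_G$,
$$
|A|_\infty\le\|A\|_2\le\|A\|_{L_1}\le s|A|_\infty. \tag{1}
$$
Thus every elementwise bound below for an estimator in $\mathcal S_G$ also holds in the spectral and $L_1$ norms.

Limits are taken as $n\to\infty$, and $p$, $G$ and $\Omega_0$ may depend on $n$. We put
$$
\nu=\sqrt{\log(p\vee n)/n}.
$$
Positive constants $c,C$ depend only on fixed parameters such as $s,\kappa,\varepsilon$. Taking the mean to be zero loses nothing, since the unbiased sample covariance of $n+1$ observations with unknown mean has the law of $\Sigma_n$.

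### 2.2 Refitting estimators

The loss $\ell$ is strictly convex. Hence $\hat\Omega_G$, when it exists, is the unique positive definite solution of
$$
\Theta\in\mathcal S_G,\qquad \Pi(\Sigma_n-\Theta^{-1})=0. \tag{2}
$$

Let $I_j$ consist of $j$ and its neighbors. The *column-wise refit* has $j$th column
$$
b_j=\big[((\Sigma_n)_{I_jI_j})^{-1}\big]e_j. \tag{3}
$$
It solves the equations $\Sigma_nb=e_j$ in the rows $I_j$. The refit in [12] uses least squares over all $p$ rows instead. We keep only the rows $I_j$ because the fit over all rows is shrunk by a factor of about $1+p/n$ even when $\Sigma_0=I$.

We need one fact about the CLIME estimator $\hat\Omega^{\rm C}$ with tuning parameter $\lambda_n$ [2, Theorem 6]. With $M=\|\Omega_0\|_{L_1}$,
$$
\lambda_n\ge M|\Sigma_n-\Sigma_0|_\infty\quad\Longrightarrow\quad|\hat\Omega^{\rm C}-\Omega_0|_\infty\le4M\lambda_n. \tag{4}
$$
*Refitted CLIME* is the MLE on the graph obtained by thresholding $\hat\Omega^{\rm C}$.

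## 3 Bias of the likelihood refit

### 3.1 Second-order expansion

Let $(G,\Omega)\in\mathcal U(s,\kappa)$ be the true model and let $\Sigma=\Omega^{-1}$. Define
$$
\mathcal H A=\Pi(\Sigma A\Sigma),\qquad A\in\mathcal S_G.
$$
This operator is self-adjoint with spectrum in $[\kappa^{-2},\kappa^2]$, and $\mathcal H/2$ is the Fisher information of one observation. For invertible $\Theta=\Omega+A$ we have
$$
\Theta^{-1}=\Sigma-\Sigma A\Sigma+\Sigma A\Theta^{-1}A\Sigma. \tag{5}
$$
Substituting (5) into (2) suggests that $\hat\Omega_G-\Omega$ is close to $D+Q$, where
$$
D=-\mathcal H^{-1}\Pi(\Sigma_n-\Sigma),\qquad Q=\mathcal H^{-1}\Pi(\Sigma D\Sigma D\Sigma). \tag{6}
$$

Since $\operatorname{Var}\langle A,\Sigma_n\rangle=2\langle A,\mathcal HA\rangle/n$ for $A\in\mathcal S_G$, the linear term $D$ has covariance operator $2\mathcal H^{-1}/n$. This is the Cramér–Rao bound. Each diagonal or edge entry of $D$, once standardized, is asymptotically normal by Lyapunov's theorem. We call an estimator $\tilde\Omega$ *efficient in every entry* if
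$$
(\tilde\Omega-\Omega)_{ij}=D_{ij}+o_P(n^{-1/2})
$$
for every deterministic sequence of pairs $(i,j)$.

The quadratic term has mean $B/n$, where
$$
V=n\,\mathrm E(D\Sigma D),\qquad B=B(G,\Omega)=\mathcal H^{-1}\Pi(\Sigma V\Sigma). \tag{7}
$$
Neither $V$ nor $B$ depends on $n$. Lemma A.3 gives $\|B\|_F\le C\sqrt p$, so a typical entry of $B$ is bounded. We now construct models in which some entries are almost as large as $\sqrt p$.

### 3.2 Models that amplify the bias

Fix $\varepsilon\in(0,1/10]$ and put $\beta=\varepsilon/4$ and $\delta=\varepsilon/10$. Let $q$ be a power of two, and set
$$
m=q-1,\qquad \alpha=\frac{\beta^2}{2\sqrt q}.
$$
We take $q$ so large that $\alpha m\ge m^{1/2-\delta}\ge2$. Let $\gamma$ be the smaller root of $\alpha\gamma^2-\gamma+\alpha m=0$. Then
$$
m^{1/2-\delta}\le\alpha m\le\gamma\le2\alpha m\le\beta^2\sqrt m,\qquad \gamma^4\ge2m. \tag{8}
$$
Let $u,h_1,\dots,h_m\in\{\pm q^{-1/2}\}^q$ be the orthonormal rows of a normalized Hadamard matrix, with $u=q^{-1/2}(1,\dots,1)^T$. Each $h_t$ has $q/2$ positive entries.

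**Variables.** Take the complete $m$-ary tree of depth $r\ge2$ and call its vertices *cells*. A cell $v$ has depth $|v|$ and, unless it is a leaf, children $v1,\dots,vm$. Each cell carries two vectors $x_v,y_v\in\mathbb R^q$. With independent standard Gaussian vectors $\xi_v,\xi'_v$, set $x_v=\xi_v$ and $y_v=\xi'_v$ at the root, and
$$
\begin{aligned}
x_{vt}&=\beta u\,e_t^Tx_v+(I-\beta^2uu^T)^{1/2}\xi_{vt},\\
y_{vt}&=\beta u\,h_t^Ty_v+(I-\beta^2uu^T)^{1/2}\xi'_{vt}.
\end{aligned} \tag{9}
$$
Each leaf $w$ also carries an independent $N(0,1)$ variable $z_w$. There are $N\le Cm^r$ scalar variables in total. Denote their covariance and precision matrices by $\Sigma_*$ and $\Omega_*$.

**Graphs.** The graph $G_0$ has the following edges.

1. Two $x$-coordinates are joined if their cells are equal or adjacent. The same rule applies to two $y$-coordinates.
2. In each cell $v$ that is not a leaf, coordinate $t$ of $x_v$ is joined to coordinate $j$ of $y_v$ if $(t,j)$ belongs to
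$$
\mathcal M=\{(t,j):t\le m,\ h_t(j)>0\}.
$$

For a leaf $w$, let $P_w$ be the pair formed by the first coordinates of $x_w$ and $y_w$. This pair is not an edge. The graph $G_1$ is obtained from $G_0$ by joining each $z_w$ to both members of $P_w$. Both graphs have degree less than $s=q^2+3q$.

The choice of $\mathcal M$ makes $\mathcal H$ act, on a subspace, as the identity plus $\alpha$ times the adjacency matrix of the tree with its root removed. The inverse of this operator multiplies a constant input at the leaves by about $\gamma$ per level. The variables $z_w$ supply such an input once $x$ and $y$ are made slightly dependent.

**Proposition 3.1.** *Let $\theta=\gamma m^{-2\delta}$, so that $\theta\ge m^{1/2-3\delta}$. There are $c_1,C_1>0$, depending only on $\varepsilon$, with the following property. For every large $r$ there is an $N\times N$ matrix $\Omega$ whose graph $G$ is $G_0$ or $G_1$, such that $\|\Omega-I\|_2\le\varepsilon$, every nonzero entry has magnitude at least $m^{-4\delta r}$, and*
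$$
c_1\theta^r\le|B(G,\Omega)|_\infty\le|B(G,\Omega)|_4\le C_1\theta^r .
$$

The bound on $|B|_4$ allows us to use the expansion (6) until the error reaches constant size.

### 3.3 An early-stopped estimator

The bias has to travel through many levels of the tree before it does harm. This suggests stopping the likelihood iteration early.

> **Algorithm 1.** Early-stopped refit.
>
> **Parameters:** $\Sigma_n$, a graph $G$, a step size $\zeta>0$ and a number of steps $k$.
>
> **Initialization:** Form the matrix with columns (3). Let $\Theta_0$ be the average of this matrix and its transpose.
>
> **For** $i=0,\dots,k-1$, set $\Theta_{i+1}=\Theta_i-\zeta\,\Pi(\Sigma_n-\Theta_i^{-1})$.
>
> **Return** $\Theta_k$.

This is a variant of the classical one-step construction [20, Section 5.7]. Meng et al. [14] approach the accuracy of the MLE in a related way, by maximizing marginal likelihoods on small neighborhoods.

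## 4 Theoretical Analysis

### 4.1 Asymptotic analysis

We begin with the upper bound.

**Theorem 4.1.** *Fix $s$ and $\kappa$. Suppose that $(G,\Omega_0)\in\mathcal U(s,\kappa)$ and $p=o(n^2)$. Then $\hat\Omega_G$ exists with probability tending to one, and*
$$
\|\hat\Omega_G-\Omega_0-D\|_F=O_P\Big(\frac{\sqrt p}{n}\Big),\qquad
|\hat\Omega_G-\Omega_0|_\infty=O_P\Big(\nu+\frac{\sqrt p}{n}\Big).
$$
*In particular, $\hat\Omega_G$ is efficient in every entry if $p=o(n)$.*

Our main result shows that the exponents in both conditions on $p$ are optimal.

**Theorem 4.2.** *For every $\varepsilon\in(0,1/10]$ there are constants $s$ and $c>0$ with the following property. Suppose that $n\le p^{1-3\varepsilon}$, and put*
$$
\mu_n=\min\{1,\ p^{1/2-\varepsilon}/n\}.
$$
*For every large $n$ there is a $p\times p$ precision matrix $\Omega_0$ such that*

- *each row has at most $s$ nonzero entries, and $\|\Omega_0-I\|_2\le\varepsilon$;*
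- *each nonzero entry has magnitude at least $n^{-\varepsilon}$;*
- *with probability tending to one, the MLE on the graph $G$ of $\Omega_0$ exists and satisfies*
$$
|\hat\Omega_G-\Omega_0|_\infty\ge c\mu_n .
$$

*In particular, the error stays above a positive constant if $n\le p^{1/2-\varepsilon}$.*

The edges of these models are easy to detect, which gives the following consequence.

**Corollary 4.3.** *Let $n\le p^{1/2-\varepsilon}$ and $\log p=o(n^{1-2\varepsilon})$, and take $\Omega_0$ from Theorem 4.2. Run CLIME with $\lambda_n=C\sqrt{\log p/n}$ for a large constant $C$, and threshold at $5M\lambda_n$. With probability tending to one, CLIME has elementwise error $O(\sqrt{\log p/n})$ and selects the true graph, while Refitted CLIME has elementwise and spectral errors at least $c$.*

Thus the elementwise and spectral bounds of [2] do not extend to the refitted estimator. The next theorem shows that the information bound is nevertheless attainable in very high dimension.

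**Theorem 4.4.** *Fix $s$, $\kappa$ and $\zeta\in(0,\kappa^{-2}]$. Suppose that $(G,\Omega_0)\in\mathcal U(s,\kappa)$ and $\log p\le n^{1/3}$. If $k=o(\log n)$, then Algorithm 1 is well defined with probability tending to one, and*
$$
|\Theta_k-\Omega_0|_\infty=O_P(\nu).
$$
*If also $k\to\infty$, then $\Theta_k$ is efficient in every entry.*

### 4.2 Sparsity recovery properties

We now let the graph be unknown. The $l_0$ penalized likelihood with price $\tau\ge0$ scores a graph $G'$ by
$$
\mathrm{IC}_\tau(G')=n\inf_{\Theta\in\mathcal S_{G'},\,\Theta\succ0}\ell(\Theta)+\tau\cdot\#\{\text{edges of }G'\}.
$$
This includes AIC, BIC and the extended BIC of [7].

We also consider the objective
$$
\ell(\Theta)+\sum_{i\ne j}\rho_\lambda(|\Theta_{ij}|), \tag{10}
$$
where $\rho_\lambda$ is continuously differentiable on $[0,\infty)$ and satisfies the following condition for a fixed $a_0\ge1$.

**(A1)** $(\lambda-a_0t)_+\le\rho'_\lambda(t)\le\lambda$ for all $t\ge0$, and $\rho'_\lambda(t)=0$ for $t\ge a_0\lambda$.

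SCAD and MCP satisfy (A1). A matrix $\Theta\succ0$ is a *stationary point* of (10) if $\Theta^{-1}-\Sigma_n$ vanishes on the diagonal, equals $\rho'_\lambda(|\Theta_{ij}|)\operatorname{sign}\Theta_{ij}$ on the edges of $\Theta$, and has magnitude at most $\lambda$ elsewhere. Every local minimizer is a stationary point.

**Theorem 4.5.** *Let $\varepsilon,s,p,\mu_n$ be as in Theorem 4.2, and put*
$$
\omega_n=n^{-\varepsilon/4}\min\{\mu_n,n^{-\varepsilon}\}\ \ge\ n^{-1/2+\varepsilon/4}.
$$
*For every large $n$ there is a $p\times p$ matrix $\Omega_0$, with graph $G$, that has at most $s$ nonzero entries per row, each of magnitude at least $\omega_n$, and satisfies $\|\Omega_0-I\|_2\le\varepsilon$. For this matrix the following hold with probability tending to one.*

*(a) For some non-edge, the likelihood ratio statistic for adding it to $G$ is at least $cn\mu_n^2\ge cn^{\varepsilon}$.*

*(b) For every $\tau\ge0$, some graph that differs from $G$ in one edge has a smaller value of $\mathrm{IC}_\tau$.*

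*(c) For every $\lambda>0$ and every penalty satisfying (A1), no stationary point of (10) has graph $G$.*

The statements hold simultaneously over all tuning parameters, so they cover any data-driven choice. By (4), thresholded CLIME recovers the same graph whenever $\log p=o(n^{\varepsilon/2})$.

The range $n\le p^{1-3\varepsilon}$ in (c) cannot be extended to $n\gtrsim p$. Indeed, if $p=O(n)$, then Theorem 4.1 and (1) show that $|\hat\Omega_G-\Omega_0|_\infty$ and $|\hat\Omega_G^{-1}-\Sigma_n|_\infty$ are $O_P(\nu)$. So if $\lambda\gg\nu$ and all edges are much larger than $\lambda$, the oracle estimator is a stationary point with the correct graph, with probability tending to one.

## 5 Discussion and Conclusion

For well-conditioned Gaussian models of bounded degree, the MLE on the true graph needs $p^{1/2}$ observations for consistency and $p$ observations for efficiency, in the worst case and up to an arbitrarily small loss in the exponent. A column-wise refit needs only a power of $\log p$. The separation into columns used in [2, 12] therefore has a statistical benefit as well as a computational one.

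The examples also show that imposing correct zeros can harm the MLE. Joining all variables in equal or adjacent cells gives a larger graph that is decomposable and has bounded degree. Its MLE is given by the local formula (17) below, with $\Sigma_n$ in place of $\Gamma$ [10, Section 5.3]. It therefore has error $O_P(\nu)$ whenever $\nu\to0$.

The results have three limitations. First, the degree bound in the construction is far too large for simulation, and we make no claim about typical graphs. Second, the weakest edges in Theorem 4.2 decay slowly with $n$, and we have not treated edges of constant size. Third, Theorem 4.5 concerns exact graph recovery. It leaves open whether a nonconvex penalty can estimate $\Omega_0$ accurately by including false edges.

## Appendix

### A.1 Expansion of the MLE

Throughout this part, $(G,\Omega)\in\mathcal U(s,\kappa)$ is the true model. Bernstein's inequality for Gaussian quadratic forms [1, Chapter 2] gives, for a fixed symmetric $K$ and $t>0$,
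$$
P\Big(|\langle K,\Sigma_n-\Sigma\rangle|>C\|K\|_F\big(\sqrt{t/n}+t/n\big)\Big)\le2e^{-t}. \tag{11}
$$
Every entry of $D$ and of $\Sigma_n-\Sigma$ has this form with $\|K\|_F\le\kappa^2$. Hence $\mathrm E|D|_4^4\le Cp/n^2$. If $\nu\le1$, a union bound gives $\mathrm E|D|_\infty^8\le C\nu^8$ and $\mathrm E|\Sigma_n|_\infty^4\le C$, and with probability tending to one,
$$
|D|_\infty+|\Sigma_n-\Sigma|_\infty\le C\nu. \tag{12}
$$

**Lemma A.1.** *Let $\Theta=\Omega+A\succ0$ with $A\in\mathcal S_G$, and let $M=\|\Omega\|_{L_1}$.*

*(i) If $\|A\|_2\le1/(2\kappa)$ and $F\in\mathcal S_G$, then $\|F\Theta^{-1}F\|_F\le2\kappa s|F|_4^2$.*

*(ii) If $\|A\|_2\le1/(2\kappa)$ and $g=\|\Pi(\Sigma_n-\Theta^{-1})\|_F<1/(32\kappa^3)$, then $\hat\Omega_G$ exists and $\|\hat\Omega_G-\Theta\|_F\le8\kappa^2g$.*

*(iii) If $|\Theta^{-1}-\Sigma|_\infty\le\lambda\le1/(2sM)$, then $|A|_\infty\le2M^2\lambda$.*

*Proof.* (i) We have $0\preceq F\Theta^{-1}F\preceq2\kappa F^2$. Expand $\operatorname{tr}F^4$ over closed walks of length four and apply the inequality of arithmetic and geometric means. This gives $\|F^2\|_F^2\le s^2|F|_4^4$.

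(ii) For $U\in\mathcal S_G$ with $\|U\|_F\le1/(4\kappa)$, the eigenvalues of $\Theta+U$ lie in $[1/(4\kappa),2\kappa]$. Taylor's formula gives
$$
\ell(\Theta+U)-\ell(\Theta)\ge-g\|U\|_F+\frac{\|U\|_F^2}{8\kappa^2}.
$$
The right side is positive when $\|U\|_F>8\kappa^2g$. The claim follows by convexity.

(iii) We argue as in [2, 12]. Since $A=-\Omega(\Theta^{-1}-\Sigma)\Theta$,
$$
|A|_\infty\le M\lambda\|\Theta\|_{L_1}\le M\lambda(M+s|A|_\infty).
$$
Rearranging proves the claim. ∎

**Proof of Theorem 4.1.** We have $|D|_4^2=O_P(\sqrt p/n)=o_P(1)$, so $\|D\|_2=o_P(1)$. For $\Theta=\Omega+D$, (5) and (6) give
$$
\Pi(\Sigma_n-\Theta^{-1})=-\Pi(\Sigma D\Theta^{-1}D\Sigma).
$$
By Lemma A.1(i), its Frobenius norm is $O_P(\sqrt p/n)$. Now apply Lemma A.1(ii) and (12). ∎

The lower bound requires an expansion that remains valid beyond $p=n^2$.

**Lemma A.2.** *There is $c_0=c_0(s,\kappa)>0$ with the following property. If $p\le n^{5/2}$ and $|B|_4\le c_0n$, then with probability tending to one $\hat\Omega_G$ exists and*
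$$
\Big|\hat\Omega_G-\Omega-\frac Bn\Big|_\infty\le C\Big(\nu+\sqrt p\,\nu^3+\frac{|B|_4^2}{n^2}\Big).
$$

*Proof.* We first control $Q-B/n$. An entry of $Q$ has the form $f=\langle K,D\Sigma D\rangle$ with $K$ symmetric and $\|K\|_F\le C$. As a function of $\Sigma_n$, its differential is $-\langle F,d\Sigma_n\rangle$, where
$$
F=\mathcal H^{-1}\Pi(KD\Sigma+\Sigma DK)\in\mathcal S_G,\qquad\|F\|_F\le C\|D\|_2.
$$
Its gradient in $X_k$ is therefore $-2FX_k/n$. Each column of $F$ has at most $s$ nonzero entries, so
$$
|\nabla f|^2=\frac4n\operatorname{tr}(F\Sigma_nF)\le\frac{4s}{n}|\Sigma_n|_\infty\|F\|_F^2 .
$$
The moment bounds above and (1) yield $\mathrm E|\nabla f|^4\le C\nu^4/n^2$.

The Gaussian Poincaré inequality [1, Chapter 3] states that $\operatorname{Var}\varphi\le\kappa\,\mathrm E|\nabla\varphi|^2$ for smooth functions $\varphi$ of the data. Applying it to $f$ and to $(f-\mathrm Ef)^2$, and using the Cauchy–Schwarz inequality, gives $\mathrm E(f-\mathrm Ef)^4\le C\,\mathrm E|\nabla f|^4$. We sum over the at most $sp$ entries and use Markov's inequality. With probability at least $1-C/\log^2n$,
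$$
|Q-B/n|_4\le p^{1/4}\nu^2. \tag{13}
$$

Assume (12) and (13). Then
$$
\|D\|_2\le C\nu,\qquad\|D\|_F\le C\sqrt p\,\nu,\qquad\|Q\|_F\le C\sqrt p\,\nu^2,\qquad|Q|_4\le c_0+o(1).
$$
Put $A=D+Q$ and $\Theta=\Omega+A$. For small $c_0$ and large $n$ we have $\|A\|_2\le1/(2\kappa)$. By (5) and (6),
$$
\Pi(\Sigma_n-\Theta^{-1})=-\Pi\big(\Sigma(A\Theta^{-1}A-D\Sigma D)\Sigma\big).
$$
Since $\Theta^{-1}-\Sigma=-\Sigma A\Theta^{-1}$,
$$
A\Theta^{-1}A-D\Sigma D=-D\Sigma A\Theta^{-1}D+D\Theta^{-1}Q+Q\Theta^{-1}D+Q\Theta^{-1}Q .
$$
The first three terms have Frobenius norm at most $C\sqrt p\,\nu^3=o(1)$. By Lemma A.1(i) and (13), the last has norm at most $C(|B|_4^2/n^2+\sqrt p\,\nu^4)$. For small $c_0$, Lemma A.1(ii) gives existence and
$$
\|\hat\Omega_G-\Omega-D-Q\|_F\le C\big(\sqrt p\,\nu^3+|B|_4^2/n^2\big).
$$
Finally use (12), (13) and $2p^{1/4}\nu^2\le\nu+\sqrt p\,\nu^3$. ∎

**Lemma A.3.** *We have $\|V\|_2\le C$ and $\|B\|_F\le C\sqrt p$. Let $(G,\Omega')$ also belong to $\mathcal U(s,\kappa)$, and let primes denote the corresponding quantities. Then*
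$$
\|\Sigma-\Sigma'\|_2+\|\mathcal H^{-1}-\mathcal H'^{-1}\|+\|V-V'\|_2+p^{-1/2}\|B-B'\|_F\le C\|\Omega-\Omega'\|_2,
$$
*where $\|\cdot\|$ is the operator norm on $(\mathcal S_G,\|\cdot\|_F)$.*

*Proof.* The resolvent identity bounds the first two terms. Let $(E_k)$ be the orthonormal basis of $\mathcal S_G$ indexed by the vertices and edges. Then $\sum_kE_k^2\preceq sI$ and
$$
V=2\sum_{k,l}(\mathcal H^{-1})_{kl}E_k\Sigma E_l.
$$
For any matrices $K,S$ and unit vectors $\xi,\xi'$,
$$
\Big|\sum_{k,l}K_{kl}(E_k\xi)^TS(E_l\xi')\Big|\le\|K\otimes S\|_2\Big(\sum_k|E_k\xi|^2\Big)^{1/2}\Big(\sum_l|E_l\xi'|^2\Big)^{1/2}\le s\|K\|_2\|S\|_2 .
$$
Thus $V$ is a bounded bilinear function of $(\mathcal H^{-1},\Sigma)$, which proves both claims about $V$. The claims about $B$ follow from (7) and $\|\Pi A\|_F\le\sqrt p\,\|A\|_2$. ∎

### A.2 Analysis of the construction

Each recursion in (9) has the form $x=\beta Ux+\Lambda^{1/2}\xi$ with $\|U\|_2\le1$ and $(1-\beta^2)I\preceq\Lambda\preceq I$. Its precision matrix $(I-\beta U)^T\Lambda^{-1}(I-\beta U)$ has eigenvalues between $(1-\beta)^2$ and $(1+\beta)/(1-\beta)$. Hence
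$$
\|\Omega_*-I\|_2\le3\beta. \tag{14}
$$
The density factorizes along the edges of the tree, so $\Omega_*\in\mathcal S_{G_0}$. The entries of $\Omega_*$ belong to a finite set that does not depend on $r$.

By induction, each $x_v$ and $y_v$ has covariance $I$, and
$$
\operatorname{Cov}(x_{vt},x_v)=\beta ue_t^T,\qquad\operatorname{Cov}(y_{vt},y_v)=\beta uh_t^T. \tag{15}
$$
Since $h_t\perp u$, we have $h_t^Ty_v=h_t^T\xi'_v$. Thus $y_{vt}$ is a function of $h_t^T\xi'_v$ and $\xi'_{vt}$ alone. As the $h_t$ are orthogonal,
$$
\operatorname{Cov}(y_v,y_w)=0\quad\text{unless $v$ and $w$ are equal or adjacent.} \tag{16}
$$

**Lemma A.4.** *Let $G\in\{G_0,G_1\}$, let $\mathcal H_*$ be the operator $\mathcal H$ of $(G,\Omega_*)$, and let $F\in\mathcal S_G$. The following hold with constants independent of $r$.*

*(i) If $F$ has no entries between $x$ and $y$, then $|\mathcal H_*^{-1}F|_\infty\le C|F|_\infty$.*

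*(ii) In general, $|\mathcal H_*^{-1}F|_4\le C\gamma^r|F|_\infty$.*

*(iii) Let $T_*$ be the adjacency matrix of the matching formed by the pairs $P_w$. Then $|\mathcal H_*^{-1}\Pi(\Sigma_*T_*\Sigma_*)|_\infty\ge c\gamma^r$.*

*Proof.* Because $x$, $y$ and the $z_w$ are independent, $\mathcal H_*$ acts separately on the $xx$ entries, the $yy$ entries, the $xy$ entries, and the entries that involve some $z_w$. On the last group it is the identity.

(i) The graph on the $x$-coordinates is decomposable. Every positive definite $\Theta$ supported on it satisfies, with $\Gamma=\Theta^{-1}$,
$$
\Theta=\sum_e\big[(\Gamma_{ee})^{-1}\big]-\sum_v(d_v-1)\big[(\Gamma_{vv})^{-1}\big]; \tag{17}
$$
see [10, Section 5.3]. Here $e$ runs over unions of two adjacent cells, and $d_v$ is the degree of $v$ in the tree. Differentiate (17) at the $x$-block of $\Omega_*$ in a direction $A$, and put $F=\mathcal H_*A$. This gives
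$$
A=\sum_e\big[(\Sigma_*)_{ee}^{-1}F_{ee}(\Sigma_*)_{ee}^{-1}\big]-\sum_v(d_v-1)[F_{vv}].
$$
Each entry is a sum of boundedly many terms of size $O(|F|_\infty)$. The same argument applies to $y$.

(ii) The $xy$ part of $A\in\mathcal S_G$ consists of one $q\times q$ block $A_v$, supported on $\mathcal M$, for each cell with $|v|<r$. Put $A_v=0$ at the leaves, and let $\Pi_{\mathcal M}$ set the entries outside $\mathcal M$ to zero. By (15) and (16), for $|v|<r$,
$$
(\mathcal H_*A)_v=A_v+\beta^2\sum_{t=1}^m(u^TA_{vt}u)\,\Pi_{\mathcal M}(e_th_t^T)+\beta^2(e_{t'}^TA_{v'}h_{t'})\,\Pi_{\mathcal M}(uu^T).
$$
In the last term $v=v't'$, and that term is absent at the root.

The matrices $\psi_t=\sqrt2\,\Pi_{\mathcal M}(e_th_t^T)$ are orthonormal. Since $\mathcal M$ keeps exactly the positive entries of the $h_t$,
$$
\Pi_{\mathcal M}(uu^T)=(2q)^{-1/2}\sum_{t=1}^m\psi_t .
$$
Define coordinates $a_{vt}=\langle A_v,\psi_t\rangle$, one for each cell other than the root. Then $e_t^TA_vh_t=a_{vt}/\sqrt2$ and $u^TA_vu=(2q)^{-1/2}\sum_ta_{vt}$. Substituting, we find that $\mathcal H_*$ acts on these coordinates as
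$$
I+\alpha\mathcal A,
$$
where $\mathcal A$ is the adjacency matrix of the tree with its root removed. On the orthogonal complement within the $xy$ part, it acts as the identity.

We have $\|\alpha\mathcal A\|_2\le2\alpha\sqrt m<1$, so $R=(I-\alpha\mathcal A)^{-1}$ has nonnegative entries. Also $(I+\alpha\mathcal A)^{-1}=JRJ$, where $J$ is diagonal with entries $(-1)^{|w|}$.

Let $f_w=\gamma^{r-|w|}$. By the equation defining $\gamma$, the vector $(I-\alpha\mathcal A)f$ is nonnegative, and it equals $1-\alpha\gamma\ge1/2$ at the leaves. The vector $-(I-\alpha\mathcal A)\mathbf1$ is at least $-1$ at the leaves and at least $\alpha m-1\ge1$ elsewhere. Hence $(I-\alpha\mathcal A)(4f-\mathbf1)\ge\mathbf1$, and so $R\mathbf1\le4f$.

It follows that the $xy$ block of $\mathcal H_*^{-1}F$ in cell $v$ has entries at most $C\gamma^{r-|v|}|F|_\infty$. Together with (i) and (8), this gives
$$
|\mathcal H_*^{-1}F|_4^4\le C|F|_\infty^4\sum_{k=0}^rm^k\gamma^{4(r-k)}\le C\gamma^{4r}|F|_\infty^4 .
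$$

(iii) By (15) and (16), $\Pi(\Sigma_*T_*\Sigma_*)$ is supported on the $xy$ blocks of the cells of depth $r-1$. Each of these blocks equals $\frac{\beta^2}{\sqrt2\,q}\sum_t\psi_t$. Its coordinate vector is therefore $\frac{\beta^2}{\sqrt2\,q}\mathbf1_{\rm leaf}$.

Let $\gamma'=m/\gamma\ge2\gamma$ be the other root of the quadratic equation, and put
$$
g_w=\gamma^r\big(\gamma^{-|w|}-\gamma'^{-|w|}\big)\ge0 .
$$
This expression vanishes at depth zero. Thus $(I-\alpha\mathcal A)g$ is zero away from the leaves, and at a leaf $w$ it is at most $g_w\le1$. Hence $R\mathbf1_{\rm leaf}\ge g$, and $g_w\ge\gamma^{r-1}/2$ at depth one. Since $J$ is constant on the leaves, some entry of the root block has magnitude at least $c\gamma^r$. ∎

**Proof of Proposition 3.1.** Put $\eta=m^{-2\delta r}$. Then
$$
\eta\gamma^r=\theta^r,\qquad N^{1/4}+\eta^2\sqrt N=o(\theta^r)\quad\text{as }r\to\infty. \tag{18}
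$$
Let $W$ be the adjacency matrix of the edges between $x$ and $y$. Set $\Omega_\eta=\Omega_*+\eta W$, $\Sigma=\Omega_\eta^{-1}$ and $B_i=B(G_i,\Omega_\eta)$ for $i=0,1$. For large $r$, all models below belong to $\mathcal U(s,2)$.

*Step 1: $|B_i|_4\le C\theta^r$.* Fix $G=G_i$. Let $V_*,B_*$ belong to $\Omega_*$, and let $V,\mathcal H$ belong to $\Omega_\eta$. Changing the sign of all $y$-coordinates preserves $\Omega_*$ and commutes with $\Pi$. Hence $\Sigma_*V_*\Sigma_*$ has no $xy$ entries. Lemmas A.3 and A.4(i) give $|B_*|_\infty\le C$, and so $\|B_*\|_2\le C$.

By (7), $B_i=B_*+\mathcal H^{-1}F$ with
$$
F=\Pi\big(\Sigma(V-B_*)\Sigma-\Sigma_*(V_*-B_*)\Sigma_*\big).
$$
Lemma A.3 gives $|F|_\infty\le C\eta$. Using Lemmas A.3 and A.4(ii), and then (18),
$$
|B_i|_4\le|B_*|_4+|\mathcal H_*^{-1}F|_4+\|(\mathcal H^{-1}-\mathcal H_*^{-1})F\|_F
\le C\big(N^{1/4}+\eta\gamma^r+\eta^2\sqrt N\big)\le C\theta^r .
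$$

*Step 2: $|B_1-B_0|_\infty\ge c\theta^r$.* Under $\Omega_\eta$, each $z_w$ is still independent of all other variables. So the operator $\mathcal H$ for $G_1$ is the direct sum of the operator for $G_0$ and one block $\Sigma_{P_wP_w}$ for the two edges at each $z_w$. The linear terms for the two graphs therefore satisfy
$$
D_1=D_0+\sum_w(\phi_we_{z_w}^T+e_{z_w}\phi_w^T).
$$
Here $\phi_w$ has mean zero and covariance $[\Sigma_{P_wP_w}^{-1}]/n$, and $D_0$ and the $\phi_w$ are mutually uncorrelated. Since $e_{z_w}^T\Sigma\phi_w=0$, we obtain
$$
V_1-V_0=\sum_w\big([\Sigma_{P_wP_w}^{-1}]+2e_{z_w}e_{z_w}^T\big)=\Lambda+T .
$$
In this decomposition $\Lambda$ is diagonal with bounded entries, and $T$ is the off-diagonal part, which is supported on the pairs $P_w$.

Neither $\Sigma V_0\Sigma$ nor $\Sigma V_1\Sigma$ has off-diagonal entries at any $z_w$. Taking $\mathcal H$ and $\Pi$ for $G_0$, and noting that $\Lambda\in\mathcal S_{G_0}$, we get
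$$
B_1-B_0=\Lambda+\mathcal H^{-1}\Pi(\Sigma T\Sigma).
$$

To compute $T$, note that $\Sigma=\Sigma_*-\eta\Sigma_*W\Sigma_*+O(\eta^2)$ in the spectral norm. For a leaf $w=vt$, (15) and (16) show that the $(x_w,y_w)$ block of $\Sigma_*W\Sigma_*$ is
$$
\beta^2u\,(e_t^TW_vh_t)\,u^T=\tfrac12\beta^2\sqrt q\;uu^T.
$$
All entries of this block equal $\alpha$. Inverting the $2\times2$ matrices $\Sigma_{P_wP_w}$ gives $\|T-\eta\alpha T_*\|_2\le C\eta^2$. By Lemma A.3,
$$
\big\|B_1-B_0-\Lambda-\eta\alpha\,\mathcal H_*^{-1}\Pi(\Sigma_*T_*\Sigma_*)\big\|_F\le C\eta^2\sqrt N .
$$
Lemma A.4(iii) and (18) complete this step.

*Step 3: making the graph exact.* By Step 2, we can choose $i$ with $|B_i|_\infty\ge c\theta^r$. Let $G=G_i$. Form $\Omega$ from $\Omega_\eta$ by placing $\eta^2$ on each edge of $G$ where $\Omega_\eta$ vanishes. The graph of $\Omega$ is exactly $G$. For large $r$, its nonzero entries have magnitude at least $\eta^2=m^{-4\delta r}$, and (14) gives $\|\Omega-I\|_2\le\varepsilon$. Finally, Lemma A.3 gives $\|B(G,\Omega)-B_i\|_F\le C\eta^2\sqrt N=o(\theta^r)$, so both bounds on $B_i$ carry over. ∎

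### A.3 Proofs of the remaining results

**Proof of Theorem 4.2.** The condition $n\le p^{1-3\varepsilon}$ implies $\mu_n\ge n^{-1/2+\varepsilon/2}$. Let $c_2\in(0,1)$ be a small constant. Let $r$ be the largest integer with $\theta^r\le c_2n\mu_n$, and put $b=\theta^r/n$. Then $r\to\infty$ and $c_2\mu_n/\theta\le b\le c_2$. Since $\theta\ge m^{1/2-3\delta}\ge m^{0.47}$,
$$
m^r\le n^{2.2},\qquad m^r\le p^{(1/2-\varepsilon)/(1/2-3\delta)}=o(p).
$$
For large $n$ we therefore have $N\le\min\{n^{5/2},p-2\}$ and $m^{-4\delta r}\ge n^{-\varepsilon}$.

Take $\Omega$ from Proposition 3.1 and set $\Omega_0=\Omega\oplus I_{p-N}$. We call $\Omega$ the main block. The likelihood separates over the blocks, and the MLE at each isolated vertex exists almost surely. So it suffices to study the main block.

Apply Lemma A.2 in dimension $N$, where $\nu\le2\sqrt{\log n/n}$. Its hypothesis holds if $C_1c_2\le c_0$. We have $\nu=o(b)$ and
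$$
\sqrt N\,\nu^3\le C\theta^rm^{3\delta r}\nu^3\le Cb\,n^{0.07}n^{-1/2}\log^{3/2}n=o(b).
$$
Hence, with probability tending to one, the MLE $\hat\Omega$ on the main block exists and
$$
|\hat\Omega-\Omega-B/n|_\infty\le o(b)+CC_1^2b^2.
$$
If $c_2$ is small enough, this gives
$$
c_1b/2\le|\hat\Omega-\Omega|_\infty\le2C_1b,\qquad\hat\Omega\succeq I/2. \tag{19}
$$
Since $b\ge c_2\mu_n/\theta$, the theorem follows. ∎

**Proof of Corollary 4.3.** Here $M$ is bounded and $\lambda_n=o(n^{-\varepsilon})$. By (12) and (4), $|\hat\Omega^{\rm C}-\Omega_0|_\infty\le4M\lambda_n$ with probability tending to one. On this event, thresholding at $5M\lambda_n$ returns $G$ for large $n$. Refitted CLIME then equals $\hat\Omega_G$, and Theorem 4.2 applies with $\mu_n=1$. ∎

**Proof of Theorem 4.4.** Write $\Omega,\Sigma$ for $\Omega_0,\Sigma_0$, and put $Z=\Sigma_n-\Sigma$. The $j$th column of $\Omega$ equals $[\Sigma_{I_jI_j}^{-1}]e_j$. On the event (12), expanding the inverse in (3) gives
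$$
b_j=\Omega e_j-[\Sigma_{I_jI_j}^{-1}]Z\,\Omega e_j+O(\nu^2).
$$
Hence $\Theta_0-\Omega=L_0+R_0$, where $L_0\in\mathcal S_G$ is linear in $Z$ and $|R_0|_\infty\le C\nu^2$. The map $Z\mapsto L_0$ has norm at most $C$ for the Frobenius norm, because $\sum_j\|Z_{I_jI_j}\|_F^2\le s\|Z\|_F^2$.

Define
$$
L_i=D+(I-\zeta\mathcal H)^i(L_0-D),\qquad R_i=\Theta_i-\Omega-L_i.
$$
Each entry of $L_i-D$ has the form $\langle K,Z\rangle$ with
$$
\|K\|_F\le C(1-\zeta\kappa^{-2})^i. \tag{20}
$$
By (11) and a union bound, $\max_{i\le k}|L_i|_\infty\le C\nu$ with probability tending to one.

Put $A_i=\Theta_i-\Omega$. As long as $\|A_i\|_2\le1/(2\kappa)$, the identity (5) gives
$$
R_{i+1}=(I-\zeta\mathcal H)R_i+\zeta\,\Pi(\Sigma A_i\Theta_i^{-1}A_i\Sigma).
$$
By (1), it follows that
$$
|R_{i+1}|_\infty\le C|R_i|_\infty+C(\nu+|R_i|_\infty)^2.
$$
For large $n$ we have $\nu^2\le n^{-2/3}$, and $k=o(\log n)$. Induction therefore gives $|R_i|_\infty\le C_2^{i+1}\nu^2\le\nu$ for some constant $C_2$ and all $i\le k$. In particular all iterates are positive definite, and $|R_k|_\infty\le n^{-2/3+o(1)}$. This proves the first claim. If $k\to\infty$, then (11) and (20) show that any given entry of $L_k-D$ is $o_P(n^{-1/2})$, which proves the second. ∎

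**Proof of Theorem 4.5.** In the model of Theorem 4.2, join two isolated vertices, labeled $1$ and $2$, by an entry $\omega_n$. Note that $\sqrt{\log n/n}=o(\omega_n)$ and $\omega_n=o(\min\{\mu_n,n^{-\varepsilon}\})$. With probability tending to one, the following hold.

- On the main block, (19) holds and $|\Sigma_n-\Sigma_0|_\infty\le\omega_n$.
- The sample variances of the new pair are $1+o(1)$, and its sample covariance and correlation have magnitude at most $2\omega_n$.

We work on this event.

(a) By (19) and Lemma A.1(iii), $|\hat\Omega^{-1}-\Omega^{-1}|_\infty\ge c\mu_n$. Hence $|(\hat\Omega^{-1}-\Sigma_n)_{ij}|\ge c\mu_n$ for some pair in the main block, with a smaller $c$. By (2), this pair is a non-edge. Along $\hat\Omega+t(e_ie_j^T+e_je_i^T)$, the derivative of $\ell$ at $t=0$ has magnitude at least $c\mu_n$. Since $\hat\Omega\succeq I/2$, the second derivative is bounded for $|t|\le1/4$. Adding this edge therefore lowers $n\ell$ by at least $cn\mu_n^2$.

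(b) Deleting the edge $\{1,2\}$ raises the minimum of $n\ell$ by $-n\log(1-\hat\varrho^2)\le Cn\omega_n^2$, where $\hat\varrho$ is the sample correlation. So the deletion improves $\mathrm{IC}_\tau$ if $\tau>Cn\omega_n^2$. By (a), an addition improves it if $\tau<cn\mu_n^2$. For large $n$ these two ranges cover all $\tau\ge0$.

(c) Suppose that $\Theta$ is a stationary point with graph $G$. It is block diagonal. In the block $\{1,2\}$, the entries $\Theta_{12}$ and $(\Theta^{-1})_{12}$ have opposite signs. Stationarity gives
$$
|(\Theta^{-1})_{12}|+\rho'_\lambda(|\Theta_{12}|)=|(\Sigma_n)_{12}|\le2\omega_n .
$$
The diagonal of $\Theta^{-1}$ equals that of $\Sigma_n$, so $|\Theta_{12}|\le2|(\Theta^{-1})_{12}|$ for large $n$. By (A1),
$$
\lambda\le\rho'_\lambda(|\Theta_{12}|)+a_0|\Theta_{12}|\le4a_0\omega_n.
$$

On the main block we now have $|\Theta^{-1}-\Sigma_0|_\infty\le\lambda+\omega_n\le C\omega_n$. Lemma A.1(iii) gives $|\Theta-\Omega_0|_\infty\le C\omega_n$ there. Every edge of that block then satisfies $|\Theta_{ij}|\ge n^{-\varepsilon}-C\omega_n>a_0\lambda$, so the derivative of the penalty vanishes on it. The main block of $\Theta$ therefore solves (2) and equals $\hat\Omega$. Its error is at most $C\omega_n=o(\mu_n)$, which contradicts (19). ∎
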